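# On the Nadaraya-Watson estimator for irregularly spaced spatial data with an endogenous unit root predictor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much exogeneity the Nadaraya-Watson estimator needs when the predictor is a first order autoregression on the quarter plane whose two positive coefficients add up to one. The data lie on an arbitrary set $\Lambda_n\subset\{n+1,\dots,2n\}^2$ with $|\Lambda_n|/n^{3/2}\to\infty$. The (innovation, error) pairs are iid, have five moments and satisfy a smoothness condition. We show that the usual central limit theorem holds at all points and for all undersmoothing bandwidths if and only if the error is uncorrelated with the predictor and with its square. Without these two conditions, it holds after a random affine function, which does not depend on the bandwidth, is subtracted. When $|\Lambda_n|\geqslant n^\gamma$ with $\gamma>7/4$, we obtain the limit law of this function. Its variance is an explicit energy of the region.

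*AMS Subject Classifications (2020):* 62G08, 62M30, 60G60, 60F05.

*Key words and phrases:* Nadaraya-Watson estimator, spatial unit root, endogeneity, irregular regions, local nondeterminism, asymptotic normality.

## 1 Introduction

Kernel regression estimates a conditional mean, so it normally misses the structural relation when the error depends on the predictor. Integrated time series are an exception. Wang and Phillips [16] proved that, for such predictors, the Nadaraya-Watson estimator (NWE) has the same limit theory with or without endogeneity. This work examines what remains of that phenomenon in the plane.

Let $0<a<1$, $\bar a=1-a$, $e_1=(1,0)$, $e_2=(0,1)$ and $\mathbb N=\{1,2,\dots\}$. Let $(\varepsilon_i,u_i)_{i\in\mathbb N^2}$ be iid copies of a centered vector $(\varepsilon,u)$ whose coordinates may be dependent. We consider the model
$$X_i=aX_{i-e_1}+\bar aX_{i-e_2}+\varepsilon_i,\qquad Y_i=r(X_i)+u_i,\qquad i\in\mathbb N^2,\tag{1}$$
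with $X_i=0$ on the two axes. The pairs $(X_i,Y_i)$ are observed on a nonrandom subset $\Lambda_n$ of $S_n=\{n+1,\dots,2n\}^2$, which may have any shape. For a kernel $K$ and a bandwidth $b_n$, put $K_i(x)=K((x-X_i)/b_n)$. The NWE and its noiseless version are
$$r_n(x)=\frac{\sum_{i\in\Lambda_n}Y_iK_i(x)}{\sum_{i\in\Lambda_n}K_i(x)}\qquad\text{and}\qquad\bar r_n(x)=\frac{\sum_{i\in\Lambda_n}r(X_i)K_i(x)}{\sum_{i\in\Lambda_n}K_i(x)},$$
with $0/0=0$.

For stationary random fields, kernel regression was studied by Biau and Cadre [3] and Hallin et al. [8], among others. El Machkouri, Fan and Reding [5] obtained a central limit theorem on arbitrary regions, under minimal bandwidth conditions, with a limit that ignores the shape of the region. Our question comes from the first model they simulate. It is a stationary autoregression with coefficients $0.7$ and $0.15$, observed on $S_n$, in which the innovation also serves as the regression error. If $0.15$ is raised to $0.3$, one arrives at (1) with $u=\varepsilon$.

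The variances of this unit root field were found by Paulauskas [15]; see also Baran [1]. Linear regression with spatial unit roots is treated by Müller and Watson [13]. For kernel regression with nonstationary time series, see [4, 12, 16, 17]. We know of no earlier limit theory for the NWE with an endogenous spatial unit root predictor.

We find that the Wang-Phillips phenomenon fails in the plane, and that exactly two moment conditions restore it (Corollary 1). Without them, endogeneity adds a random affine function to the estimator and has no other first order effect (Theorem 2). The size of this function depends on the shape of the region (Theorem 3).

Section 2 contains the statements and a comparison with earlier work, and Section 3 gives examples. The lemmas are in Section 4 and the theorems are proved in Section 5.

## 2 Main results

We write $\iota=\sqrt{-1}$. The notation $f\lesssim g$ means $f\leqslant Cg$ with $C$ independent of $n$, the sites and the regions, and $f\asymp g$ means $f\lesssim g\lesssim f$. Our assumptions are the following.

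**(A1)** $K$ is a symmetric Lipschitz probability density with $\int t^2K(t)dt<\infty$.

**(A2)** $\mathbb E[\varepsilon^2]=1$, $\mathbb E[u^2]>0$ and $\mathbb E[|\varepsilon|^5+|u|^5]<\infty$. For $k\in\{0,1,2\}$, the function $\chi_k(\lambda)=\mathbb E[u^ke^{\iota\lambda\varepsilon}]$ is $O(|\lambda|^{-s})$ at infinity for every $s>0$.

**(A3)** $\Lambda_n\subset S_n$ and $|\Lambda_n|/n^{3/2}\to\infty$.

**(A4)** $b_n\to0$ and $n^{-1/4}|\Lambda_n|b_n\to\infty$.

The decay in (A2) holds, for instance, if $\varepsilon$ has a density in the Schwartz class and $u$ is a polynomial in $\varepsilon$ plus an independent noise. Put
$$\rho=\mathbb E[u\varepsilon]=\mathrm{Cov}(u_i,X_i),\qquad\kappa=\mathbb E[u\varepsilon^2]=\mathrm{Cov}(u_i,X_i^2),\qquad\sigma^2=\mathbb E[u^2]\int K^2(t)dt.$$
With $c_{ij}=\mathrm{Cov}(X_i,X_j)$ and $v_i=c_{ii}$, define
$$m_n=\sum_{i\in\Lambda_n}\frac1{\sqrt{2\pi v_i}}\qquad\text{and}\qquad\beta_n=\frac1{m_n}\sum_{i\in\Lambda_n}\frac1{v_i\sqrt{2\pi v_i}}.$$
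We have $v_i\asymp\sqrt n$ on $S_n$ (Lemma 1), so $m_n\asymp n^{-1/4}|\Lambda_n|$ and $\beta_n\asymp n^{-1/2}$. Thus (A4) is the minimal bandwidth condition in this model: the window shrinks, and the expected number of observations in it diverges.

We begin with the smoothing bias.

**Theorem 1** *Assume (A1)–(A4). If $r$ has a bounded second derivative, then for every $x\in\mathbb R$,*
$$\bar r_n(x)-r(x)=O_{\mathbb P}\big(b_n^2+\sqrt{b_n/m_n}\big).$$
*This is $o_{\mathbb P}((m_nb_n)^{-1/2})$ when $m_nb_n^5\to0$.*

The main result is a central limit theorem modulo affine functions.

**Theorem 2** *Assume (A1)–(A4). There are random variables $A_n$ and $B_n$, which do not depend on $r$, $K$ or $b_n$, such that for all distinct real numbers $x_1,\dots,x_k$,*
$$\sqrt{m_nb_n}\,\Big(r_n(x_l)-\bar r_n(x_l)-A_n-B_nx_l\Big)_{1\leqslant l\leqslant k}\xrightarrow[n\to\infty]{\text{Law}}\mathcal N(0,\sigma^2I_k).\tag{2}$$
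*They have the following properties.*

*(i) $A_n=O_{\mathbb P}(\sqrt{n/|\Lambda_n|})$ and $B_n=\rho\beta_n+o_{\mathbb P}(n^{-1/2})$.*

*(ii) If $\rho=0$, then $A_n=-\kappa\beta_n/2+o_{\mathbb P}(n^{-1/2})$.*

*(iii) If $\rho=\kappa=0$, then $|A_n|+|B_n|=O_{\mathbb P}(m_n^{-1/2})$.*

To describe $A_n$ further, define the energy of a set $\Gamma\subset S_n$ and a scale $\tau_n$ by
$$\mathcal E(\Gamma)=\frac1{2\pi}\sum_{i,j\in\Gamma,\ i\neq j}\frac{c_{ij}}{(v_iv_j-c_{ij}^2)^{3/2}},\qquad\tau_n=\frac{\sqrt{\mathcal E(\Lambda_n)}}{m_n}.$$

**Theorem 3** *Assume (A1)–(A4) and $|\Lambda_n|\geqslant n^\gamma$ for some $\gamma>7/4$. Then $n^{-1/2}\lesssim\tau_n\lesssim\sqrt{n/|\Lambda_n|}$ and*
$$\frac{A_n+\kappa\beta_n/2}{\tau_n}\xrightarrow[n\to\infty]{\text{Law}}\mathcal N(0,\rho^2).$$
*This convergence holds jointly with (2), and the two limits are independent.*

We can now decide when the usual central limit theorem
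$$\sqrt{m_nb_n}\,\big(r_n(x)-r(x)\big)\xrightarrow[n\to\infty]{\text{Law}}\mathcal N(0,\sigma^2)\tag{3}$$
is valid. Call $(b_n)$ *undersmoothing* if $m_nb_n\to\infty$ and $m_nb_n^5\to0$.

**Corollary 1** *Assume (A1)–(A3) and let $r''$ be bounded. Then (3) holds for every $x$ and every undersmoothing bandwidth if and only if $\rho=\kappa=0$.*

**Corollary 2** *Under the assumptions of Theorem 3, let $r''$ be bounded, $\rho\neq0$ and $(b_n)$ undersmoothing. For every $x$,*
$$\frac{r_n(x)-r(x)-(\rho x-\kappa/2)\beta_n}{\sqrt{\sigma^2/(m_nb_n)+\rho^2\tau_n^2}}\xrightarrow[n\to\infty]{\text{Law}}\mathcal N(0,1),$$
*and (3) holds if and only if $m_nb_n\tau_n^2\to0$. When $|\Lambda_n|\asymp n^2$, this condition reads $n^{3/4}b_n\to0$.*

In (2) and (3), one may replace $m_nb_n$ by $\sum_{i\in\Lambda_n}K_i(x)$ (Lemma 4). Theorems 1 and 2 also show that contrasts which annihilate affine functions, such as second differences of $r_n$, keep their usual limit for all undersmoothing bandwidths, whatever $\rho$ and $\kappa$ are.

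Corollary 1 places the planar unit root between two known situations. For a random walk, no exogeneity condition is needed [16]. For a stationary Gaussian autoregression such as the one in [5], the NWE converges to $r(x)+\mathbb E[u_i|X_i=x]$. Taking Fourier transforms shows that the extra term vanishes identically only if $\mathbb E[u|\varepsilon]=0$, which amounts to infinitely many moment conditions. Model (1) needs two.

The closest results on the underlying mechanism concern processes with a one-dimensional index. In [16, 17], the predictable part of the numerator is a "zero energy" functional and is negligible. Duffy [4] treats fractional predictors of index $H>1/3$. For fractional Brownian motion with $H<1/3$, Jaramillo, Nourdin and Peccati [10] showed that such functionals are governed instead by derivatives of the local time; see also [9]. Our $A_n$ and $B_n$ are built from discrete analogues of the first two derivatives. The field (1) has a parabolic geometry of dimension 3, in which the $k$-th derivative has covariances bounded by a multiple of $(\text{distance})^{-k-1/2}$. This bound is summable from $k=3$ on, which explains why only two moments matter.

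Our use of Fourier inversion follows [11, 16], and Lemma 1 is a form of Berman's local nondeterminism [2]. Spatial averaging of an occupation density is also used by Gaudlitz [6] for stochastic heat equations.

Unlike [16], we assume that the errors at different sites are independent. We do not identify the law of $A_n$ for $\rho\ne0$ on regions which satisfy (A3) but are too small for Theorem 3. The rates above concern the NWE and are not minimax lower bounds.

## 3 Illustration

The examples below use the notation and lemmas of Section 4. We denote by $i_0$ a site closest to the center of $S_n$.

*Model 1 of [5] at the unit root.* Take $a=0.7$, $r=\sin$, $u=\varepsilon$ standard normal, $K$ Gaussian and $\Lambda_n=S_n$. Then $\rho=1$ and $\kappa=0$. The statistic plotted in [5] is $(2\sqrt\pi\sum_iK_i(0))^{1/2}r_n(0)$. For $n^{-7/4}\ll b_n\ll n^{-7/20}$, Corollary 2 shows that it is asymptotically standard normal after division by $(1+2\sqrt\pi\,m_nb_n\tau_n^2)^{1/2}$, where $m_nb_n\tau_n^2\asymp n^{3/4}b_n$. If moreover $b_n\gg n^{-3/4}$, the error is of order $n^{-1/2}$, and its leading random part is the same at all points $x$. With $\rho=\kappa=0$, the choice $b_n=n^{-7/20}$ would give the rate $n^{-7/10}$.

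*Both bounds on $\tau_n$ are attained.* Let $7/4<\gamma<2$ and consider the band $\Lambda_n=\{i\in S_n:|y(i-i_0)|\leqslant n^{\gamma-1}\}$, for which $|\Lambda_n|\asymp n^\gamma$. Fix a small $\eta>0$ and split the band into $O(n^{\gamma-3/2})$ sets of $\delta$-diameter at most $\eta\sqrt n$. By Lemma 1, two distinct sites of the same set have $c_{ij}\asymp\sqrt n$, and so contribute at least $c/n$ to the energy. By Cauchy-Schwarz, there are at least $c|\Lambda_n|n^{3/2}$ such pairs. Hence $\tau_n\asymp n^{(1-\gamma)/2}$.

In contrast, a uniformly chosen subset of $S_n$ of the same cardinality has mean energy at most $|\Lambda_n|^2n^{-4}\mathcal E(S_n)\lesssim|\Lambda_n|^2n^{-3/2}$. So some region of that size has $\tau_n\asymp n^{-1/2}$.

*Assumption (A3) cannot be weakened to $|\Lambda_n|\gtrsim n^{3/2}$.* Let $\varepsilon$ be Gaussian, $K$ compactly supported and $\Lambda_n$ the $\delta$-ball of center $i_0$ and radius $\eta\sqrt n$. Then $|\Lambda_n|\asymp n^{3/2}$. Lemma 1 and Dudley's entropy bound give $\mathbb E[\max_{\Lambda_n}|X_i-X_{i_0}|]\leqslant C\sqrt\eta\,n^{1/4}$, whereas $v_{i_0}\asymp\sqrt n$. For small $\eta$, we thus have $\min_{\Lambda_n}|X_i|\geqslant cn^{1/4}$ with probability at least $1/2$. On that event the second difference of $r_n-\bar r_n$ at $-1,0,1$ vanishes for large $n$, so (2) fails for every choice of $A_n$ and $B_n$.

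## 4 Preliminary lemmas

From now on (A1)–(A4) hold and $n$ is large. We write $b=b_n$, $m=m_n$,
$$R=\sqrt n\qquad\text{and}\qquad\theta=(R^3/|\Lambda_n|)^{1/2}.$$
Thus $R^{-1/2}\leqslant\theta\to0$. Once $v_i\asymp R$ is established, we also have $m^{-1/2}\asymp\theta R^{-5/4}$.

For $z\in\mathbb Z^2$, let $t(z)=z_1+z_2$ and $y(z)=\bar az_1-az_2$. The parabolic distance and its truncation are
$$\delta_{ij}=|t(i-j)|^{1/2}+|y(i-j)|,\qquad d_{ij}=1\vee(\delta_{ij}\wedge R).$$
On each diagonal $\{t=k\}$, the coordinate $y$ runs over a translate of $\mathbb Z$. Hence $\delta_{ij}\geqslant1$ for $i\ne j$, and a ball of radius $h\geqslant1$ contains $O(h(h\wedge R)^2)$ sites of $S_n$. Summing over dyadic shells gives, for $i\in S_n$ and $0\leqslant\alpha<3$,
$$\sum_{j\in S_n}\frac{e^{-c\delta_{ij}^2/n}}{d_{ij}^\alpha}\lesssim R^{3-\alpha},\qquad\sum_{j\in S_n}\frac{e^{-c\delta_{ij}^2/n}}{d_{ij}^{7/2}}\lesssim1,\qquad\sum_{\substack{j\in S_n\\\delta_{ij}\leqslant5R\log n}}\frac1{d_{ij}^\alpha}\lesssim R^{3-\alpha}\log n.\tag{4}$$

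Iterating (1) gives $X_i=\sum_{z\in\mathbb N^2}p(i-z)\varepsilon_z$, where $p(z)=\binom{z_1+z_2}{z_1}a^{z_1}\bar a^{z_2}$ if $z_1,z_2\geqslant0$ and $p(z)=0$ otherwise. On the diagonal $\{t=k\}$, $k\geqslant0$, the function $p$ is a binomial law under which $y$ is centered, and $p\lesssim(1+k)^{-1/2}$. Together with Hoeffding's inequality, this yields for $h\geqslant0$
$$\sum_{t(z)\leqslant4n,\ |y(z)|\geqslant h}p(z)^2\lesssim Re^{-h^2/(2n)},\qquad\sum_{t(z)\leqslant4n}p(z)^3\lesssim\log n.\tag{5}$$
Given $i_1,\dots,i_k\in S_n$, put $Q(\lambda)=\mathbb V[\sum_l\lambda_lX_{i_l}]$, where $\mathbb V$ denotes the variance. Let $h_l=\min_{l'\neq l}d_{i_li_{l'}}$, with $h_1=R$ if $k=1$. When $k=2$, we call the sites $i,j$ and the variables $\lambda,\mu$.

**Lemma 1** *The following hold for sites of $S_n$.*

*(i) $0\leqslant c_{ij}\lesssim Re^{-c\delta_{ij}^2/n}$ and $\mathbb E[(X_i-X_j)^2]\lesssim d_{ij}$.*

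*(ii) If $i_l$ differs from the other sites, then $Q(\lambda)\gtrsim h_l\lambda_l^2$. In particular, $v_i\asymp R$.*

*(iii) If $i\neq j$, then $Q(\lambda,\mu)\asymp R(\lambda+\mu)^2+d_{ij}\mu^2$ and $v_iv_j-c_{ij}^2\asymp Rd_{ij}$.*

*Proof.* (i) For each $z$, one of $|y(i-z)|$ and $|y(j-z)|$ is at least $|y(i-j)|/2$. The bound on $c_{ij}$ follows from Cauchy-Schwarz, (5) and $|t(i-j)|\leqslant2n$.

For the second bound, suppose $h=t(i-j)\geqslant0$ and let $\psi(\omega)=ae^{\iota\bar a\omega}+\bar ae^{-\iota a\omega}$. In $\sum_{z\in\mathbb Z^2}(p(i-z)-p(j-z))^2$, the diagonals with $t(z)>t(j)$ contribute $O(\sqrt h)$. By Parseval's identity, the other diagonals contribute
$$\frac1{2\pi}\int_{-\pi}^\pi\frac{|\psi(\omega)^he^{-\iota\omega y(i-j)}-1|^2}{1-|\psi(\omega)|^2}d\omega\lesssim\int_{-\pi}^\pi\frac{1\wedge(\delta_{ij}\omega)^2}{\omega^2}d\omega\lesssim\delta_{ij},$$
because $|\psi(\omega)-1|\leqslant\omega^2$ and $1-|\psi(\omega)|^2=2a\bar a(1-\cos\omega)$. We also have $\mathbb E[(X_i-X_j)^2]\leqslant v_i+v_j\lesssim R$.

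(ii) Fix a smooth function $H$ with $H(0,0)=1$ and support in $\{|t|^{1/2}+|y|<1\}$. Let $h=h_l/2$ and
$$g(z)=H\big(t(z-i_l)/h^2,\ y(z-i_l)/h\big),\qquad Lg(z)=g(z)-ag(z-e_1)-\bar ag(z-e_2).$$
The function $g$ equals 1 at $i_l$ and vanishes at the other sites $i_{l'}$. It also vanishes outside $\mathbb N^2$, since $h+h^2\leqslant n$. Therefore $g(j)=\sum_{z\in\mathbb N^2}p(j-z)Lg(z)$.

As $ay(e_1)+\bar ay(e_2)=0$, Taylor's formula gives $|Lg|\lesssim h^{-2}$. Moreover, $Lg$ is supported on $O(h^3)$ sites. By Cauchy-Schwarz,
$$\lambda_l^2=\Big(\sum_{z\in\mathbb N^2}Lg(z)\sum_{l'}\lambda_{l'}p(i_{l'}-z)\Big)^2\lesssim h^{-1}Q(\lambda).$$

(iii) Write $\lambda X_i+\mu X_j=(\lambda+\mu)X_i+\mu(X_j-X_i)$. Then (i) gives the upper bound on $Q$, as well as $R(\lambda+\mu)^2\lesssim Q+d_{ij}\mu^2$. By (ii), $d_{ij}\mu^2\lesssim Q$. Comparing the determinants of the two quadratic forms gives the last claim. □

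Let $W_i=X_i-\varepsilon_i=\sum_{z\in\mathbb N^2}q_i(z)\varepsilon_z$, where $q_i(z)=p(i-z)\mathbb 1_{z\neq i}$. By (A2), $\varepsilon$ has a density, so there is $c_0\in(0,1/2]$ such that $|\chi_0(\lambda)|\leqslant\exp(-2c_0(1\wedge\lambda^2))$. For $\lambda\in\mathbb R^k$, put $|\lambda|=\sum_l|\lambda_l|$, $\langle\lambda\rangle=1+|\lambda|$ and $\phi(z)=\sum_l\lambda_lq_{i_l}(z)$. Define
$$\Phi(\lambda)=\mathbb E\big[e^{\iota\sum_l\lambda_lW_{i_l}}\big]=\prod_z\chi_0(\phi(z)),\qquad G(\lambda)=\prod_ze^{-c_0(1\wedge\phi(z)^2)}.$$
Then $|\Phi|\leqslant G$. Removing a bounded number of factors from $G$ changes it by a bounded factor only.

**Lemma 2** *For fixed $k$ and $s$,*
$$G(\lambda)\lesssim\langle\lambda\rangle^{2ks}\prod_l(1+h_l\lambda_l^2)^{-s},\qquad|\Phi(\lambda)-e^{-Q(\lambda)/2}|\lesssim(|\lambda|^2+|\lambda|^3\log n)\,G(\lambda).\tag{6}$$
*For $k=2$, possibly with $i=j$,*
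$$|\Phi(\lambda,\mu)-\Phi(\lambda,0)\Phi(0,\mu)|\lesssim\big(1\wedge|\lambda\mu|c_{ij}\big)\,G(\lambda,\mu).\tag{7}$$
*In that case, for $\alpha\geqslant0$ and $s$ large enough in terms of $\alpha$,*
$$\iint\frac{(|\lambda|+|\mu|)^\alpha\,G(\lambda,\mu)}{\langle\lambda\rangle^s\langle\mu\rangle^s}\,d\lambda\,d\mu\lesssim R^{-1/2}d_{ij}^{-(\alpha+1)/2}.\tag{8}$$

*Proof.* We have $Q=\sum_z\tilde\phi(z)^2$, where $\tilde\phi(z)=\sum_l\lambda_lp(i_l-z)$. The functions $\phi$ and $\tilde\phi$ are bounded by $|\lambda|$ and differ at no more than $k$ sites. Hence $\sum_z1\wedge\phi(z)^2\geqslant Q/\langle\lambda\rangle^2-k$, and
$$G(\lambda)\lesssim\langle\lambda\rangle^{2s}\big(\langle\lambda\rangle^2+Q(\lambda)\big)^{-s}.$$
For each $l$, we have $\langle\lambda\rangle^2+Q\gtrsim1+h_l\lambda_l^2$. This follows from Lemma 1 (ii), unless $i_l$ is repeated, in which case $h_l=1$. Using the exponent $ks$ gives the first part of (6).

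For $k=2$, Lemma 1 likewise gives $\langle(\lambda,\mu)\rangle^2+Q\gtrsim1+R(\lambda+\mu)^2+d_{ij}\mu^2$. Taking $\sqrt R(\lambda+\mu)$ and $\sqrt{d_{ij}}\,\mu$ as new variables and using $d_{ij}\leqslant R$, we get (8).

The other two bounds are obtained by exchanging the factors of two products one at a time. For (6), the difference $|\chi_0(\phi(z))-e^{-\tilde\phi(z)^2/2}|$ is $O(|\phi(z)|^3)$ where $\phi=\tilde\phi$, and $O(|\lambda|^2)$ at the remaining sites. The product of the other factors is $O(G)$, and we conclude with (5). For (7), we use $\sum_zq_i(z)q_j(z)\leqslant c_{ij}$ and the inequalities
$$|\chi_0(w+w')-\chi_0(w)\chi_0(w')|\leqslant|ww'|,\qquad|\chi_0(w)\chi_0(w')|\leqslant e^{-c_0(1\wedge(w+w')^2)}.\qquad\square$$

A function $F:\mathbb R\to\mathbb C$, which may depend on $n$, is said to have *order $k$* if $F(-\lambda)=\overline{F(\lambda)}$ and $|F(\lambda)|\lesssim|\lambda|^k\langle\lambda\rangle^{-s}$ for every $s$. We attach to it the real random variables
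$$F[i]=\frac1{2\pi}\int F(\lambda)e^{\iota\lambda W_i}d\lambda,\qquad T_\Gamma(F)=\sum_{i\in\Gamma}F[i],\qquad T(F)=\frac{T_{\Lambda_n}(F)}m.$$

**Lemma 3** *Let $F$ have order $k$ and let $\Gamma\subset S_n$. Then $|\mathbb E[F[i]]|\lesssim R^{-(k+1)/2}$ and*
$$|\mathrm{Cov}(F[i],F[j])|\lesssim R^{-1/2}d_{ij}^{-k-1/2}e^{-c\delta_{ij}^2/n}.\tag{9}$$
*For $k\leqslant2$, we have $\mathbb V[T_\Gamma(F)]\lesssim|\Gamma|R^{2-k}$, and so $\mathbb V[T(F)]\lesssim\theta^2R^{-k}$. With expansions that are uniform in $n$, the following also hold.*

*(a) If $k=0$ and $F(\lambda)=f_0+O(|\lambda|)$, then $\|T(F)-f_0\|_2\lesssim\theta$.*

*(b) If $k\in\{1,2\}$ and $\mathrm{Re}\,F(\lambda)=f_2\lambda^2+O(|\lambda|^3)$, then $\mathbb E[F[i]]=O(R^{-3/2})$ and $\mathbb E[T(F)]=f_2\beta_n+O(R^{-3/2})$.*

*(c) If $k=3$ and $\mathrm{Re}\,F(\lambda)=O(\lambda^4)$, then $\|T(F)\|_2\lesssim m^{-1/2}$.*

*Proof.* By (7) and (8),
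$$|\mathrm{Cov}(F[i],F[j])|\lesssim R^{-1/2}d_{ij}^{-k-1/2}\big(1\wedge c_{ij}/d_{ij}\big).$$
This gives (9), directly if $\delta_{ij}\leqslant R$ and through Lemma 1 (i) otherwise. Summing with (4) gives the stated variance bounds, and also $\mathbb V[T(F)]\lesssim1/m$ when $k=3$.

By (6) with one site,
$$\mathbb E[F[i]]=\frac1{2\pi}\int\mathrm{Re}\,F(\lambda)\,e^{-v_i\lambda^2/2}d\lambda+O(R^{-(k+3)/2}).$$
The general bound on the mean and (b) follow. In case (a), we get $\mathbb E[T(F)]=f_0+O(R^{-1/2})$, and $R^{-1/2}\leqslant\theta$. In case (c), we get $\mathbb E[T(F)]=O(R^{-2})$, and $m\lesssim R^{7/2}$. □

For a real integrable function $J$, let $\hat J(\lambda)=\int J(w)e^{\iota\lambda w}dw$. Since $W_i$ is independent of $(\varepsilon_i,u_i)$, Fourier inversion of $\chi_k$ gives, for $k\in\{0,1,2\}$,
$$\mathbb E\Big[u_i^kJ\Big(\frac{x-X_i}b\Big)\,\Big|\,W_i\Big]=bF[i]\qquad\text{with}\qquad F(\lambda)=\chi_k(\lambda)\hat J(b\lambda)e^{-\iota\lambda x}.\tag{10}$$
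The characteristic function of $W_i$ is $O(|\chi_0(a\lambda)|G(\lambda))$. By (6), $W_i$ therefore has a density bounded by $CR^{-1/2}$. It follows that, for $0\leqslant k\leqslant4$,
$$\mathbb E\Big[|u_i|^k\Big|J\Big(\frac{x-X_i}b\Big)\Big|\Big]\lesssim bR^{-1/2}\int|J(w)|dw.\tag{11}$$
The variable $W_i$ depends only on sites which precede $i$ in the lexicographic order. So functions of $(W_i,\varepsilon_i,u_i)$, once centered given $W_i$, are martingale differences for that order. Put
$$\xi_i(x)=u_iK_i(x)-\mathbb E[u_iK_i(x)|W_i],\qquad M(x)=\sum_{i\in\Lambda_n}\xi_i(x),\qquad F_{k,x}(\lambda)=\chi_k(\lambda)\hat K(b\lambda)e^{-\iota\lambda x}.$$

**Lemma 4** *For every $x$,*
$$\frac1{mb}\sum_{i\in\Lambda_n}K_i(x)=T(F_{0,x})+O_{\mathbb P}\big((mb)^{-1/2}\big)=1+o_{\mathbb P}(1).$$
*For distinct $x_1,\dots,x_k$, the vector $(mb)^{-1/2}(M(x_l))_{l\leqslant k}$ converges in law to $\mathcal N(0,\sigma^2I_k)$, and its covariance matrix converges to $\sigma^2I_k$.*

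*Proof.* Note that $K$ is bounded. By (10) and (11), $\sum_iK_i(x)-mbT(F_{0,x})$ is a martingale sum with variance $O(mb)$. Lemma 3 (a) then gives the first claim.

By (10) with $J=K^2$ and Lemma 3 (a), $(mb)^{-1}\sum_i\mathbb E[u_i^2K_i(x)^2|W_i]\to\sigma^2$ in $\mathbb L^2$. For $x\neq x'$, (11) gives
$$\frac1{mb}\sum_{i\in\Lambda_n}\mathbb E[u_i^2K_i(x)K_i(x')]\lesssim\int K(w)K\Big(w+\frac{x'-x}b\Big)dw\longrightarrow0.$$
The centering terms are negligible, since $b^2\sum_i\mathbb E[F_{1,x}[i]^2]\lesssim b^2m$ by Lemma 3. Thus the conditional covariance matrix converges to $\sigma^2I_k$ in $\mathbb L^1$.

Finally, (11) gives $(mb)^{-2}\sum_i\mathbb E[\xi_i(x)^4]\lesssim(mb)^{-1}\to0$, which implies Lindeberg's condition. The martingale central limit theorem with constant limiting variance ([7], Corollary 3.1) applies to every linear combination. □

The next three lemmas serve only for Theorem 3. Note that $\chi_1$ has order 1 and that
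$$\chi_1(\lambda)=\iota\rho\lambda-\frac\kappa2\lambda^2-\frac\iota6\mathbb E[u\varepsilon^3]\lambda^3+O(\lambda^4).\tag{12}$$

**Lemma 5** *For every $\Gamma\subset S_n$, we have $\mathcal E(\Gamma)\lesssim|\Gamma|R$ and*
$$\mathbb V[T_\Gamma(\chi_1)]=\rho^2\mathcal E(\Gamma)+O\big(|\Gamma|R^{1/2}\log^2n\big).$$
*Moreover, $\mathcal E(\Lambda_n)\gtrsim|\Lambda_n|^2R^{-3}$.*

*Proof.* The upper bound follows from Lemma 1 and (4). For the lower bound, note that $\sum_{z\in\mathbb N^2}p(i-z)\geqslant n$ for $i\in S_n$. By Cauchy-Schwarz,
$$\sum_{i,j\in\Lambda_n}c_{ij}=\sum_{z\in\{1,\dots,2n\}^2}\Big(\sum_{i\in\Lambda_n}p(i-z)\Big)^2\geqslant\frac{|\Lambda_n|^2}4.$$
The terms with $i=j$ contribute $O(|\Lambda_n|R)=o(|\Lambda_n|^2)$, and $v_iv_j-c_{ij}^2\lesssim R^2$. The lower bound follows.

Now let $i\neq j$ and start from
$$\mathbb E\big[\chi_1[i]\chi_1[j]\big]=\frac1{4\pi^2}\iint\chi_1(\lambda)\chi_1(\mu)\Phi(\lambda,\mu)\,d\lambda\,d\mu.$$
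By (6) and (8), replacing $\Phi$ by $e^{-Q/2}$ costs $O(R^{-1/2}d_{ij}^{-5/2}\log n)$. Next, $|\chi_1(\lambda)\chi_1(\mu)+\rho^2\lambda\mu|\lesssim(|\lambda|+|\mu|)^3$. By Lemma 1 (iii), replacing $\chi_1(\lambda)\chi_1(\mu)$ by $-\rho^2\lambda\mu$ then costs $O(R^{-1/2}d_{ij}^{-2})$. The product of the means is $O(R^{-3})$ by Lemma 3 (b). Computing the Gaussian integral, we obtain
$$\mathrm{Cov}(\chi_1[i],\chi_1[j])=\frac{\rho^2c_{ij}}{2\pi(v_iv_j-c_{ij}^2)^{3/2}}+O\big(R^{-1/2}d_{ij}^{-2}\log n\big).$$
We sum this over the pairs with $\delta_{ij}\leqslant R\log n$, using (4). For more distant pairs, both the covariance and the energy term are $O(e^{-c\log^2n})$. The terms with $i=j$ contribute $O(|\Gamma|)$. □

**Lemma 6** *Let $\Gamma\subset S_n$ be a set on which $y$ varies by at most $3R\log n$. For every even integer $k\geqslant2$, we have $\mathbb E[T_\Gamma(\chi_1)^k]\lesssim(n\log n)^k$.*

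*Proof.* By (6) with $s=2$,
$$\Big|\mathbb E\Big[\prod_{l=1}^k\chi_1[i_l]\Big]\Big|\lesssim\prod_l\int\frac{|\lambda|\,d\lambda}{(1+h_l\lambda^2)^2}=\prod_l\frac1{h_l}\leqslant\sum_\pi\prod_l\frac1{d_{i_li_{\pi(l)}}},$$
where $\pi$ runs over the maps from $\{1,\dots,k\}$ to itself with no fixed point. Let $\Omega=(1/d_{ij})_{i,j\in\Gamma}$. Since $|\Gamma|\lesssim R^3\log n$, (4) shows that the row sums and the Hilbert-Schmidt norm of $\Omega$ are all $O(n\log n)$.

Fix $\pi$ and sum over $i_1,\dots,i_k\in\Gamma$. The graph of $\pi$ consists of cycles with trees attached. We sum out the tree vertices starting from the leaves, and each costs one row sum. Each remaining cycle, of length $l\geqslant2$, contributes $\mathrm{tr}\,\Omega^l\leqslant\|\Omega\|_{HS}^l$. □

**Lemma 7** *For every $x$, we have $|\mathbb E[M(x)T_{\Lambda_n}(\chi_1)]|\lesssim b|\Lambda_n|$.*

*Proof.* Fix $i,j\in\Lambda_n$, and let $q=q_j(i)$ and $W_j'=W_j-q\varepsilon_i$. The pair $(W_i,W_j')$ is independent of $(\varepsilon_i,u_i)$. The computation behind (10) gives
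$$\mathbb E[\xi_i(x)e^{\iota\mu W_j}]=\frac b{2\pi}\int\hat K(b\lambda)e^{-\iota\lambda x}\big\{\chi_1(\lambda+q\mu)-\chi_1(\lambda)\chi_0(q\mu)\big\}\,\mathbb E\big[e^{\iota(\lambda W_i+\mu W_j')}\big]d\lambda.$$
The last expectation is $\Phi(\lambda,\mu)$ with one factor removed, so it is $O(G(\lambda,\mu))$.

Since $\chi_1''$ is bounded, $|\chi_1'(\lambda)|\leqslant|\chi_1(\lambda+h)-\chi_1(\lambda)|/h+Ch$ for $h>0$. The choice $h=\langle\lambda\rangle^{-s}$ shows that $\chi_1'$ also decays faster than any power. Hence the term in braces is $O(q|\mu|\langle\mu\rangle^s\langle\lambda\rangle^{-s})$ for every $s$. Integrating against $\chi_1(\mu)$ and applying (8) with $\alpha=2$, we get
$$|\mathbb E[\xi_i(x)\chi_1[j]]|\lesssim b\,q_j(i)R^{-1/2}d_{ij}^{-3/2}.$$
On the diagonal $t(j-i)=k$, where $1\leqslant k\leqslant2n$, the weights $q_j(i)$ add up to at most one and $d_{ij}\gtrsim\sqrt k$. The sum over $j$ is therefore $O(bR^{-1/2}\sum_{k\leqslant2n}k^{-3/4})=O(b)$. □

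## 5 Proofs of Theorems

*Proof of Theorem 1.* Let $V_i=(x-X_i)/b$ and $J(w)=wK(w)$. By Taylor's formula,
$$\Big|\sum_{i\in\Lambda_n}(r(X_i)-r(x))K_i(x)\Big|\lesssim b\Big|\sum_{i\in\Lambda_n}J(V_i)\Big|+b^2\sum_{i\in\Lambda_n}V_i^2K(V_i).$$
The last sum is $O_{\mathbb P}(mb)$ by (11). Since $\int J=0$, we have $|\hat J(b\lambda)|\lesssim b|\lambda|$. By (10) and Lemma 3, the predictable part of $\sum_iJ(V_i)$ is thus $O_{\mathbb P}(mb^2)$. Its martingale part is $O_{\mathbb P}(\sqrt{mb})$ by (11). It remains to divide by $\sum_iK_i(x)=mb(1+o_{\mathbb P}(1))$. □

*Proof of Theorem 2.* Define
$$L_0=T(\chi_0),\qquad L_1=T(-\iota\lambda\chi_0),\qquad D_0=T(\chi_1),\qquad D_1=T(-\iota\lambda\chi_1).$$
The four functions have orders $0,1,1,2$. Lemma 3, (12) and $R^{-1}\leqslant\theta R^{-1/2}$ give
$$L_0=1+o_{\mathbb P}(1),\qquad|L_1|+|D_0|=O_{\mathbb P}(\theta R^{-1/2}),\qquad D_1=\rho\beta_n+o_{\mathbb P}(R^{-1}).$$
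On the event $\{L_0\neq0\}$, whose probability tends to one, set
$$A_n=\frac{D_0}{L_0},\qquad B_n=\frac{D_1-A_nL_1}{L_0},$$
and set $A_n=B_n=0$ elsewhere.

Since $\theta R^{-1/2}=\sqrt{n/|\Lambda_n|}$ and $A_nL_1=O_{\mathbb P}(\theta^2/R)$, we obtain (i). If $\rho=0$, then $\chi_1$ has order 2, so $D_0=-\kappa\beta_n/2+o_{\mathbb P}(R^{-1})$. This proves (ii). If $\rho=\kappa=0$, then by (12) Lemma 3 (c) applies to both $\chi_1$ and $-\iota\lambda\chi_1$. This proves (iii).

To prove (2), fix $x$ and write $\hat K(b\lambda)e^{-\iota\lambda x}=1-\iota\lambda x+\omega(\lambda)$. As $\hat K$ is real and $|1-\hat K(b\lambda)|\lesssim\lambda^2$, we have $|\omega(\lambda)|\lesssim\lambda^2$ and $|\mathrm{Im}\,\omega(\lambda)|\lesssim|\lambda|^3$. Hence $\chi_0\omega$ has order 2. By (12), $\chi_1\omega$ has order 3 and real part $O(\lambda^4)$. Lemmas 3 and 4 now yield
$$\frac1{mb}\sum_{i\in\Lambda_n}K_i(x)=L_0+xL_1+O_{\mathbb P}\big(R^{-1}+(mb)^{-1/2}\big),$$
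$$\frac1{mb}\sum_{i\in\Lambda_n}u_iK_i(x)=D_0+xD_1+\frac{M(x)}{mb}+O_{\mathbb P}(m^{-1/2}).$$
On $\{L_0\ne0\}$, we have $(A_n+B_nx)(L_0+xL_1)=D_0+xD_1+x^2B_nL_1$. Therefore
$$\frac1{mb}\sum_{i\in\Lambda_n}(u_i-A_n-B_nx)K_i(x)=\frac{M(x)}{mb}+O_{\mathbb P}\big(m^{-1/2}+\theta R^{-3/2}+\theta R^{-1/2}(mb)^{-1/2}\big).$$
The remainder is $o_{\mathbb P}((mb)^{-1/2})$, because $\theta R^{-3/2}\lesssim m^{-1/2}$ and $b\to0$. Dividing by $(mb)^{-1}\sum_iK_i(x)$, we find
$$\sqrt{mb}\,\big(r_n(x)-\bar r_n(x)-A_n-B_nx\big)=\frac{M(x)}{\sqrt{mb}}+o_{\mathbb P}(1),\tag{13}$$
and (2) follows from Lemma 4. □

*Proof of Theorem 3.* Write $\mathcal E_n=\mathcal E(\Lambda_n)$. The bounds on $\tau_n$ follow from Lemma 5. Since $\gamma>7/4$, the same lemma gives
$$|\Lambda_n|R^{1/2}\log^2n=o(\mathcal E_n),\qquad\text{and hence}\qquad\mathbb V[D_0]=(\rho^2+o(1))\tau_n^2.\tag{14}$$
By Lemma 3 (b), $\mathbb E[D_0]=-\kappa\beta_n/2+o(\tau_n)$. Thus $D_0=O_{\mathbb P}(\tau_n)$ and
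$$A_n+\kappa\beta_n/2=D_0-\mathbb E[D_0]+o_{\mathbb P}(\tau_n).$$

Cut $\Lambda_n$ into the strips $\Gamma_\nu=\{i\in\Lambda_n:3\nu\leqslant y(i)/(R\log n)<3\nu+3\}$. Only $O(R)$ consecutive integers $\nu$ are needed. Fix real numbers $\alpha_0,\dots,\alpha_k$ and put
$$\zeta_\nu=\alpha_0\frac{T_{\Gamma_\nu}(\chi_1)-\mathbb E[T_{\Gamma_\nu}(\chi_1)]}{\sqrt{\mathcal E_n}}+\sum_{l=1}^k\frac{\alpha_l}{\sqrt{mb}}\sum_{i\in\Gamma_\nu}\xi_i(x_l).$$
In view of (13), it is enough to show that $\sum_\nu\zeta_\nu$ converges in law to $\mathcal N(0,\Sigma)$, where $\Sigma=\alpha_0^2\rho^2+\sigma^2\sum_{l\geqslant1}\alpha_l^2$.

We use Orey's theorem [14]. It states that the row sums of a centered, rowwise 1-dependent array converge in law to $\mathcal N(0,\Sigma)$ if their variances converge to $\Sigma$, the sums of the individual variances are bounded, and Lindeberg's condition holds. (The case $\Sigma=0$ is trivial.) We check these three conditions for $(\zeta_\nu)$ and then pass to a 1-dependent array.

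*Variances.* By Lemmas 5 and 7,
$$\frac{|\mathbb E[M(x_l)T_{\Lambda_n}(\chi_1)]|}{\sqrt{mb\,\mathcal E_n}}\lesssim\sqrt{\frac{bR^3}m}\longrightarrow0.$$
Together with Lemma 4 and (14), this gives $\mathbb V[\sum_\nu\zeta_\nu]\to\Sigma$. The terms of the energy are nonnegative, so $\sum_\nu\mathcal E(\Gamma_\nu)\leqslant\mathcal E_n$. Lemma 5, (14) and the orthogonality of martingale differences then give $\sum_\nu\mathbb V[\zeta_\nu]=O(1)$.

*Lindeberg's condition.* This condition is stable under finite sums of arrays, so we treat the terms of $\zeta_\nu$ separately. For a large even integer $k'$, Lemmas 5 and 6 give
$$\mathcal E_n^{-k'/2}\sum_\nu\mathbb E\big[T_{\Gamma_\nu}(\chi_1)^{k'}\big]\lesssim R\,\big(n^{7/4-\gamma}\log n\big)^{k'}\longrightarrow0.$$
This is Lyapunov's condition for the first term.

For the other terms, (10) bounds the conditional variance of $\sum_{i\in\Gamma_\nu}\xi_i(x)$ by $bT_{\Gamma_\nu}(F)$, with $F$ of order 0. By Lemma 3 and $|\Gamma_\nu|\lesssim R^3\log n$,
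$$\mathbb E[T_{\Gamma_\nu}(F)^2]\lesssim|\Gamma_\nu|^2R^{-1}+|\Gamma_\nu|R^2\lesssim|\Gamma_\nu|R^2\log n.$$
Rosenthal's inequality for martingales ([7], Theorem 2.12) and (11) yield
$$\frac1{(mb)^2}\sum_\nu\mathbb E\Big[\Big(\sum_{i\in\Gamma_\nu}\xi_i(x)\Big)^4\Big]\lesssim\theta^2\log n+\frac1{mb}\longrightarrow0.$$

*Passage to a 1-dependent array.* Let $\tilde W_i=\sum_zq_i(z)\varepsilon_z\mathbb 1_{|y(i-z)|\leqslant R\log n}$. Let $\tilde\zeta_\nu$ be obtained from $\zeta_\nu$ by substituting $\tilde W_i$ for $W_i$ and recentering. It depends only on the pairs $(\varepsilon_z,u_z)$ with $3\nu-1\leqslant y(z)/(R\log n)<3\nu+4$, so the array $(\tilde\zeta_\nu)$ is 1-dependent.

The contribution of site $i$ to $\zeta_\nu$ is a Lipschitz function of $W_i$, with constant $O((1+|u_i|)/b)$, and $1/b\lesssim m\lesssim n^2$. By (5), $\|W_i-\tilde W_i\|_2$ decays faster than any power of $n$. Since $u_i$ is independent of $W_i-\tilde W_i$, we get $\sum_\nu\|\zeta_\nu-\tilde\zeta_\nu\|_2\to0$. The three conditions therefore carry over to $(\tilde\zeta_\nu)$. Orey's theorem applies to $\sum_\nu\tilde\zeta_\nu$, and $\sum_\nu\zeta_\nu$ has the same limit. □

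*Proof of Corollary 1.* If $\rho=\kappa=0$, then (3) follows from Theorem 1 and Theorem 2 (iii).

Conversely, (A3) says that $m_n/n^{5/4}\to\infty$, that is, $n/m_n=o(m_n^{-1/5})$. So there is an undersmoothing bandwidth with $m_nb_n/n\to\infty$. Suppose (3) holds for this bandwidth at $x=0$ and $x=1$. Theorems 1 and 2 then give
$$|A_n|+|B_n|=O_{\mathbb P}\big((m_nb_n)^{-1/2}\big)=o_{\mathbb P}(n^{-1/2}).$$
As $\beta_n\asymp n^{-1/2}$, Theorem 2 (i) forces $\rho=0$, and then (ii) forces $\kappa=0$. □

*Proof of Corollary 2.* By the three theorems and $\tau_n\gtrsim n^{-1/2}$,
$$r_n(x)-r(x)-(\rho x-\kappa/2)\beta_n=\rho\tau_nZ_n+\sigma(m_nb_n)^{-1/2}Z_n',$$
where $(Z_n,Z_n')$ converges in law to a standard normal vector of $\mathbb R^2$. The first assertion follows by passing to subsequences along which the two normalized coefficients converge.

If $m_nb_n\tau_n^2\to0$, then (3) holds, because $\beta_n\lesssim\tau_n$. Conversely, if (3) holds, the convergence of types theorem gives $\sigma^2+\rho^2m_nb_n\tau_n^2\to\sigma^2$. Finally, when $|\Lambda_n|\asymp n^2$, we have $m_n\asymp n^{7/4}$ and $\tau_n\asymp n^{-1/2}$. □
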